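# A Node-by-Node Proof of the Success Bound for Random Walk Search on Trees

Claude

*Autonomous unpublished manuscript*

## 1 Main Body

### 1.1 Problem Formulation

Let $G=(V,E)$ be a tree with finite degrees, and write $N(v)$ for the set of neighbors of $v$. An infection spreads over $G$ in discrete time from an unknown source $s$, which we take as the root. The infection times $t_v$ are fixed, with $t_v=\infty$ if $v$ is never infected. We have $t_s=0$, and every other infected node is infected at least one step after its parent. In particular,

$$t_v\ge \operatorname{dist}(v,s). \tag{1}$$

A contact query at $v$ returns $N(v)$. A test query at $v$ returns $t_v$ if $v$ is *visible* and nothing if $v$ is *silent*. Answers are stored, so no node is tested twice. The search is given one infected node together with its infection time. Every other node is silent with probability $p$, independently of the other nodes and of the random choices of the search.

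Shamsaie, Salehkaleybar and Thiran [1] introduced Random Walk Search (RWS) for this problem. Their main result, Theorem 2 of [1], is a lower bound on the probability that RWS with walk length $f(t)=t$ returns the exact source on a $d$-ary tree. We prove the same bound from a single observation: the search can get lost at a node on its way to the source only if that node is silent *and* the walk takes a wrong turn there.

### 1.2 Search Method

Algorithm 1 restates the version of RWS to which the theorem applies. After its prescribed first edge, a *walk* moves at each step to a uniformly random neighbor other than the one it just left. It ends early if there is no such neighbor. We call $s'$ the *candidate*, and one pass through the outer loop a *round*.

**Algorithm 1** RWS with $f(t)=t$, after [1]

```
s' ← input node
while t_{s'} > 0 do
    for u ∈ N(s') do
        draw a walk of length t_{s'} whose first edge is (s', u)
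        binary search this walk for its earliest infected node
    end for
    if no node found has a known time below t_{s'} then return s'
    s' ← the node found with the smallest known time
end while
return s'
```

The algorithm terminates because $t_{s'}$ decreases at every update.

As in [1], the binary search is only required to find the earliest node of a walk when that node is visible. For completeness, here is an implementation. List the nodes of the walk in order and test two adjacent middle entries. If either is silent, delete one silent entry. Otherwise, delete the one with the larger time (the second, in a tie) and all entries on its side. Repeat until one entry remains, and test it. A walk moves first toward the root and then away from it, so its times first fall and then rise. Hence a visible minimum is never deleted.

### 1.3 Theoretical Results

Let $(v_0,v_1,\dots,v_l)$ be the path from the source $v_0=s$ to the input node $v_l$, and let $p_l$ be the probability that Algorithm 1 returns $s$.

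#### 1.3.1 RWS on trees of bounded degree

In the analysis of [1], the walks run on a $d$-ary transmission tree. Such a tree satisfies the hypothesis below.

**Theorem 1** ([1, Theorem 2])**.** If $l\ge1$ and each of $v_1,\dots,v_{l-1}$ has degree at most $d+1$ in $G$, then

$$p_l\ \ge\ (1-p)\Big(1-p\Big(1-\frac1d\Big)\Big)^{l-1}.$$

**Proof.** The first round reaches $v_{l-1}$. For $0<j<l$, condition on the run up to the first moment at which a walk reaches $v_j$. That walk arrives from $v_{j+1}$, and by (1) it has a step left. Either of the following events ensures that $v_{j-1}$ is reached too.

- *The walk steps to $v_{j-1}$.*
- *The walk steps elsewhere, but $v_j$ is visible.* Then all nodes of this round lie in the subtree rooted at $v_j$. So $v_j$ is the earliest of them and becomes the candidate, and the next round starts a walk along $(v_j,v_{j-1})$.

The only other possibility is that $v_j$ is silent and the step misses $v_{j-1}$. Since $v_j$ has not yet been tested and the step has not yet been drawn, this has conditional probability at most $p(1-\frac1d)$.

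Thus the search passes all $l-1$ intermediate nodes and reaches $s$ with probability at least $(1-p(1-\frac1d))^{l-1}$. The source, untested until then, is visible with probability $1-p$, and in that case it is returned. ∎

The only earlier proof we know of is the one in [1]. It computes the distribution of the point at which a whole walk leaves the transmission path. From this it obtains a recursion for $p_k$ in terms of all of $p_1,\dots,p_{k-1}$, reduces that recursion algebraically to first order, and solves it. The proof above needs neither the distribution, nor that recursion, nor its reduction. The factor $1-p(1-\frac1d)$, which emerges in [1] from a cancellation between sums, is read off at a single node.

The closest earlier idea is due to Ódor, Vuckovic, Sanchez Ndoye and Thiran [2]. They observe that their local search algorithm LS succeeds on a tree exactly when the transmission path contains no asymptomatic node, so that each node contributes one factor to the success probability. Our proof carries this view over to RWS, where a silent intermediate node is harmless unless it coincides with a wrong turn. Revealing each random choice only when the search needs it is the standard principle of deferred decisions; see, for example, [3].

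#### 1.3.2 RWS on trees with arbitrary degrees

Because the proof treats the nodes separately, it also gives a bound in terms of their individual degrees.

**Theorem 2.** In the model of Section 1.1, let $l\ge1$ and $d_j=|N(v_j)|-1$. Then

$$p_l\ \ge\ (1-p)\prod_{j=1}^{l-1}\Big(1-p\Big(1-\frac1{d_j}\Big)\Big).$$

**Proof.** In the proof of Theorem 1, the step from $v_j$ is uniform over $d_j$ neighbors. So the conditional probability that $v_j$ is silent and the step misses $v_{j-1}$ is exactly $p(1-\frac1{d_j})$. The rest is unchanged. ∎

## References

[1] K. Shamsaie, S. Salehkaleybar and P. Thiran. *Source Detection via Random Walks.* Manuscript, October 1, 2023.

[2] G. Ódor, J. Vuckovic, M.-A. Sanchez Ndoye and P. Thiran. Source identification via contact tracing in the presence of asymptomatic patients. *Applied Network Science* 8, article 53, 2023. See Sections 2.1–2.2 of the preprint arXiv:2112.14530.

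[3] R. Motwani and P. Raghavan. *Randomized Algorithms.* Cambridge University Press, 1995.
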